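# SHARP HÖLDER THRESHOLDS FOR THE DIRECTIONAL DERIVATIVE FORMULA OF A CONTINUAL MAXIMUM OF D.C. FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Demyanov–Zabrodin formula gives the directional derivative of a maximum function when the maximizers move at a Lipschitz rate. We determine what remains of it at a Hölder rate $\alpha<1$, for a difference of convex functions of $n$ parameters and $m$ variables maximized over a fixed convex compact set.

Put $d=m\min\{1/2,1-\alpha\}$. At almost every parameter the formula holds on a subspace of directions of codimension less than $d$, and this bound is best possible. In particular, the formula can fail throughout an open set, in every nonzero direction, if and only if $m\ge 2n+1$ and $\alpha<1-n/m$. When $d\le1$, the largest possible Hausdorff dimension of the set where it fails is $n-1+d$.

## 1. INTRODUCTION

Minimax methods need the directional derivatives of functions of the form

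$$f(x)=\max_{y\in G}\phi(x,y),\qquad x\in\mathbb R^n,\quad G\subset\mathbb R^m .$$

Let $R(x)$ be the set of maximizers and $\Gamma(y)$ the closed cone of feasible directions of $G$ at $y$. For Lipschitzian quasidifferentiable $\phi$, Demyanov and Zabrodin [1] obtained the formula

$$f'(x;g)=A(x,g):=\sup_{y\in R(x)}\ \sup_{q\in\Gamma(y)}\phi'(x,y;g,q).\tag{1}$$

Their main hypothesis, Condition 2, bounds the speed of the maximizers. In their Example 2 the maximizer is $\sqrt[3]{x}$, and (1) fails at the origin.

For objectives that are smooth in the parameter, envelope theorems need no such hypothesis [2]. In smooth constrained programming, derivative formulas are available under Hölder stability of the solutions [3, 4]. Hypotheses of Lipschitz type still appear in recent work on nonsmooth value functions [5]. It is therefore natural to ask whether a Hölder bound keeps the failures of (1) exceptional.

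This paper answers the question when $G$ is a fixed convex compact set and $\phi$ is d.c., that is, a difference of convex functions. The answer depends on the number $m$ of maximization variables. Formula (1) holds almost everywhere, in all directions, if $m\le2$ or if the Hölder exponent satisfies $\alpha\ge1-1/m$. For $k\le n$, a $k$-dimensional space of directions can be lost at every point of a cube exactly when $m\ge2k+1$ and $\alpha<1-k/m$. The examples have a unique interior maximizer and satisfy a uniform quadratic growth condition.

The closest earlier constructions known to me are Whitney's functions that are nonconstant on an arc of critical points [6, 7]. The classical way to make such a function d.c. is to give it a Lipschitz gradient. This forces $\alpha\le1/2$, and products of the corresponding arcs [8] use $3k$ variables for $k$ parameters. The construction in Section 4 removes both restrictions. On the positive side, the case $m\le 2$ is closely related to the Morse–Sard theorem for d.c. functions in the plane [9].

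## 2. AUXILIARY RESULTS

Let $G\subset\mathbb R^m$ be nonempty, convex and compact. Let $\phi=u-v$, where $u$ and $v$ are finite convex functions on $\mathbb R^{n+m}$. Then $f$ is locally Lipschitzian, the graph of $R$ is closed, and $\Gamma(y)=\operatorname{cl}\operatorname{cone}(G-y)$. Moving a maximizer in a feasible direction shows, as in [1], that

$$A(x,g)\le\liminf_{t\to+0}\frac{f(x+tg)-f(x)}{t}.\tag{2}$$

We say that (1) *holds* if $f'(x;g)$ exists and equals $A(x,g)$, and that it *fails* otherwise.

Let $\Omega\subset\mathbb R^n$ be open and let $0\le\alpha\le1$.

**Condition H($\alpha$).** If $x\in\Omega$, $|g|=1$, $t_j\to+0$, $y_j\in R(x+t_jg)$ and $y_j\to y$, then the quotients $|y_j-y|/t_j^\alpha$ are bounded.

*Remark 1.* Condition H(0) always holds. Condition H(1) is Condition 2 of [1]. The other assumptions of [1] are automatic here, so H(1) implies (1) everywhere in $\Omega$.

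From now on $0\le\alpha<1$ and

$$d=m\min\{1/2,\,1-\alpha\}.$$

We write $\mathcal H^d$ for Hausdorff measure. The letter $C$ denotes constants that may change from line to line.

The assertions of Sections 2 and 3 are local, so in proving them we take $\Omega$ to be a ball. Let $G_1$ be the open unit neighborhood of $G$, and let $K$ be a Lipschitz constant of $\phi$ on $\Omega\times G_1$. Put

$$\rho(y)=\operatorname{dist}(y,G),\qquad \psi=\phi-K\rho,\qquad w=u+v+K\rho .$$

Then $\psi(x,y)\le f(x)$ on $\Omega\times G_1$. Since $\rho'(y;q)=\operatorname{dist}(q,\Gamma(y))$ for $y\in G$, we also have

$$A(x,g)=\sup_{y\in R(x)}\ \sup_{q\in\mathbb R^m}\psi'(x,y;g,q).\tag{3}$$

For $z=(x,y)$, let $L(z)$ be the space of vectors $\eta$ for which $\langle\cdot,\eta\rangle$ is constant on $\partial w(z)$. This is the $\mathcal U$-space of the convex function $w$ [10]. Its projection onto the parameter space is

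$$V(z)=\{g\in\mathbb R^n\mid (g,q)\in L(z)\text{ for some }q\}.$$

**Lemma 1.** *Let $x\in\Omega$.*

*(a) If $f$ is differentiable at $x$ and $y\in R(x)$, then (1) holds for all $g\in V(x,y)$.*

*(b) If (1) fails at $x$ in the direction $g$, then $g\notin V(x,y)$ for some $y\in R(x)$.*

*Proof.* Let $\eta=(g,q)\in L(z)$. The function $\langle\cdot,\eta\rangle$ is constant on each of the summands $\partial u(z)$ and $\partial(v+K\rho)(z)$ of $\partial w(z)$. Hence $\psi'(z;-\eta)=-\psi'(z;\eta)$. Upper semicontinuity of the two subdifferentials also gives

$$\frac{\psi(z'+t\eta)-\psi(z')}{t}\to\psi'(z;\eta)\qquad(z'\to z,\ t\to+0).\tag{4}$$

In case (a), relations (2) and (3) give

$$\pm\psi'(z;\eta)\le A(x,\pm g)\le\pm\langle\nabla f(x),g\rangle,$$

so equality holds throughout.

For (b), choose $t_j\to+0$ along which the quotient in (2) tends to its upper limit. Passing to a subsequence, take $y_j\in R(x+t_jg)$ with $y_j\to y\in R(x)$. If $(g,q)\in L(x,y)$ for some $q$, then (3) and (4) give

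$$f(x+t_jg)=\psi(x,y_j-t_jq)+t_j\psi'(x,y;g,q)+o(t_j)\le f(x)+t_jA(x,g)+o(t_j).$$

Together with (2), this shows that (1) holds, a contradiction. ∎

**Lemma 2.** *Let $W\ne\{0\}$ be a subspace of $\mathbb R^n$. The set $\{z\mid V(z)\cap W=\{0\}\}$ is covered by countably many compact sets $Z$, each admitting a number $r>0$ and a bounded map $p:Z\to\mathbb R^m$ such that*

$$\langle p(z)-p(z'),\,y-y'\rangle\ge r|x-x'|$$

*whenever $z=(x,y)$ and $z'=(x',y')$ lie in $Z$ and $x-x'\in W$.*

*Proof.* Let $S(z)$ be the orthogonal projection of $\partial w(z)$ onto $W\times\mathbb R^m$, and suppose that $V(z)\cap W=\{0\}$. A vector of $W\times\mathbb R^m$ orthogonal to $S(z)-S(z)$ lies in $L(z)$, so its first component vanishes. The span of $S(z)-S(z)$ therefore contains $W\times\{0\}$.

Taking a relative interior point of $S(z)$, we obtain

$$B\times\{p\}\subset S(z)$$

for some $p\in\mathbb R^m$ and some closed ball $B\subset W$ of positive radius. The ball can be chosen from a fixed countable family.

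Fix $B$ and an integer $j$. Let $Z$ consist of all $z$ with $|z|\le j$ for which such a $p$ exists, and choose one such $p(z)$. Since $\partial w$ is locally bounded and has a closed graph, $Z$ is compact and $p$ is bounded. If $x-x'\in W$, monotonicity of $\partial w$ gives

$$\langle\xi-\xi',x-x'\rangle+\langle p(z)-p(z'),y-y'\rangle\ge0\qquad\forall\,\xi,\xi'\in B .$$

Minimizing over $\xi,\xi'$ proves the assertion with $r=\operatorname{diam}B$. ∎

The next proof uses Minty's change of variables [11] and a density argument of the kind used by Bates [12].

**Lemma 3.** *Let $X\subset\mathbb R^n$, and let $y,p:X\to\mathbb R^m$ be bounded. Suppose that $y$ is $\alpha$-Hölder and that, for some $r>0$,*

$$\langle p(x)-p(x'),\,y(x)-y(x')\rangle\ge r|x-x'|\qquad\forall\,x,x'\in X .$$

*Then $\mathcal H^d(X)=0$.*

*Proof.* Put $\kappa=m/d\ge2$. Let $\zeta=y+p$ if $\alpha\le1/2$, and let $\zeta=p$ otherwise. Then

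$$|x-x'|\le C|\zeta(x)-\zeta(x')|^\kappa .$$

In the first case this follows from $4\langle a,b\rangle\le|a+b|^2$. In the second it follows from the Cauchy–Schwarz inequality and the Hölder bound. The inverse of $\zeta$ thus extends to a map $\chi$ on the compact set $S=\operatorname{cl}\zeta(X)$, with $|\chi(b)-\chi(b')|\le C|b-b'|^\kappa$.

Consider the $O(\delta^{-m})$ cubes $Q$ of a grid of mesh $\delta$ that meet $S$. Divide each into $J^m$ equal subcubes, and call $Q$ *full* if all of them meet $S$. We estimate

$$\sum_Q\big(\operatorname{diam}\chi(S\cap Q)\big)^d .$$

In a full cube, any two points of $S$ are joined by a chain in $S$ with at most $mJ$ steps, each of length at most $2\sqrt m\,\delta/J$. Thus $\operatorname{diam}\chi(S\cap Q)\le CJ^{1-\kappa}\delta^\kappa$, and the full cubes contribute at most $CJ^{(1-\kappa)d}$.

Every other cube contributes at most $C\delta^m$ and has a subcube contained in

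$$\{b\mid 0<\operatorname{dist}(b,S)\le\sqrt m\,\delta\}.$$

The volume of this set tends to zero with $\delta$. For fixed $J$, these cubes therefore contribute $o(1)$. Let $\delta\to0$ and then $J\to\infty$. ∎

Condition H($\alpha$) contains no uniformity in $x$ or $g$. A standard argument from the theory of approximate differentiability (compare [13, 3.1.8]) supplies it.

**Lemma 4.** *Under H($\alpha$), almost all of $\Omega$ is covered by countably many compact sets on each of which $R$ has an $\alpha$-Hölder selection.*

*Proof.* It suffices to find such a compact set, of positive measure, inside any given set of positive measure. The mapping $R$ has a Borel selection $y$. By Lusin's theorem, the given set contains a compact set $X$ of positive measure on which $y$ is continuous.

For $x\in X$ and $|g|=1$, let $c(x,g)$ be the least $c\ge0$ such that

$$|y(x+tg)-y(x)|\le ct^\alpha\quad\text{whenever } t>0,\ x+tg\in X .$$

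It is finite by H($\alpha$) and the continuity and boundedness of $y$. It is a Borel function, since the sets $\{c>b\}$ are $\sigma$-compact.

Put $\varepsilon=2^{-n-3}$. Let $X_j$ consist of the points $x\in X$ with the following two properties:

- the directions with $c(x,g)>j$ occupy at most a fraction $\varepsilon$ of the sphere;
- the complement of $X$ occupies at most a fraction $\varepsilon$ of each ball $B(x,r)$ with $r\le1/j$.

These sets are measurable and cover almost all of $X$.

Let $x,x'\in X_j$ and $0<r=|x-x'|\le1/j$. The intersection $B(x,r)\cap B(x',r)$ occupies at least a fraction $2^{-n}>4\varepsilon$ of either ball. It therefore contains a point of $X$ that is seen from both $x$ and $x'$ in directions with $c\le j$. Hence $|y(x)-y(x')|\le2jr^\alpha$. Now take a compact subset of some $X_j$ with positive measure and diameter at most $1/j$. ∎

## 3. D.C. CASE

**Theorem 1.** *Let $G$ be convex and compact, let $\phi$ be d.c., and let H($\alpha$) hold on $\Omega$, where $0\le\alpha<1$.*

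*(a) For almost every $x\in\Omega$, formula (1) holds for all $g$ in a subspace of $\mathbb R^n$ of codimension less than $d$.*

*(b) If $d\le1$, the set $E$ of points of $\Omega$ at which (1) fails in some direction has measure zero and Hausdorff dimension at most $n-1+d$.*

*Proof.* (a) Put $k=\lceil d\rceil$. If $k>n$, the zero subspace will do. Otherwise let $X$ be one of the compact sets of Lemma 4, with selection $y$. By Rademacher's theorem and Lemma 1(a), it suffices to show that $\operatorname{codim}V(x,y(x))<k$ for almost all $x\in X$.

If this codimension is at least $k$, then $V(x,y(x))\cap W=\{0\}$ for some $k$-dimensional coordinate subspace $W$. Thus $x$ belongs to one of countably many compact sets

$$\{x\in X\mid(x,y(x))\in Z\},$$

with $Z$ given by Lemma 2. By Lemma 3, every section of such a set by a translate of $W$ has $\mathcal H^d$-measure zero. Since $d\le k$, Fubini's theorem shows that the set is null.

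(b) The set $E$ is null by (a). To bound its dimension, first fix a unit vector $g$ and a line parallel to it. Let $X$ be the set of points of $\Omega$ on this line at which (1) fails in the direction $g$. We claim that

$$\mathcal H^d(X)=0.\tag{5}$$

For $x\in X$, use Lemma 1(b) to choose $y(x)\in R(x)$ with $g\notin V(x,y(x))$. There is an integer $j=j(x)$ such that

$$0<t<1/j,\quad y'\in R(x+tg),\quad|y'-y(x)|<1/j\quad\Longrightarrow\quad|y'-y(x)|\le jt^\alpha .$$

Otherwise we would obtain a sequence violating H($\alpha$).

Split $X$ into countably many parts on each of which $j$ is constant, the graph of $y$ has diameter less than $1/j$, and this graph lies in one set $Z$ of Lemma 2 for $W=\mathbb Rg$. On each part $y$ is $\alpha$-Hölder, so Lemma 3 proves (5). This settles the case $n=1$.

Now let $n\ge2$. We may assume $d<1$. Put

$$\gamma(x,g)=\limsup_{t\to+0}\frac{f(x+tg)-f(x)}t-A(x,g).$$

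By (2), formula (1) fails exactly when $\gamma>0$. The function $\gamma$ is $2K$-Lipschitzian in $g$.

It is also Borel in $x$. Indeed, $\psi'$ is a pointwise limit of continuous functions, so its strict upper level sets are $\sigma$-compact. By (3) and the closedness of the graph of $R$, the same is true of $A(\cdot,g)$.

Suppose that $\dim E>n-1+d$. Then, for some rational vector $g_0$ and some $\varepsilon>0$, the Borel set $\{\gamma(\cdot,g_0)>\varepsilon\}$ has dimension greater than $n-1+d$. On this set (1) fails in all directions near $g_0$. By the Besicovitch–Davies theorem, it contains a compact set $T$ with $0<\mathcal H^s(T)<\infty$ for some $s\in(n-1+d,n)$.

The Marstrand–Mattila slicing theorem [14, Theorem 10.10] states that, for almost every direction, a family of parallel lines of positive measure meets such a set $T$ in sets of dimension $s-n+1$. Since $s-n+1>d$, this contradicts (5). ∎

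## 4. SHARPNESS OF THE BOUNDS

Let $X\subset\mathbb R^k$ be compact, and let $Y,P:X\to\mathbb R^m$ and $a:X\to\mathbb R$ be continuous. Write

$$D(s,t)=a(t)-a(s)-\langle P(s),Y(t)-Y(s)\rangle .$$

Both examples below come from triples $(Y,P,a)$ satisfying

$$D(s,t)\ge3|s-t|\qquad\forall\,s,t\in X .\tag{6}$$

Any positive constant in place of 3 is sufficient, since $a$ and $P$ can be multiplied by a common factor.

Given such a triple and a 1-Lipschitzian function $F$ on $X$, put

$$\ell_s(y)=a(s)+\langle P(s),y-Y(s)\rangle,\qquad \delta(y)=\operatorname{dist}(y,Y(X)),$$

$$\phi(x,y)=\max_{s\in X}\,[\ell_s(y)+F(s)]-\max_{s\in X}\,[\ell_s(y)+2|x-s|]-\delta(y)^2 .\tag{7}$$

Let $G$ be a closed ball containing $Y(X)$ in its interior.

**Lemma 5.** *The function (7) is d.c. on $\mathbb R^{k+m}$. Its maximum function is*

$$f(x)=\max_{s\in X}\,[F(s)-2|x-s|],$$

*and $R(x)$ is the image under $Y$ of the set of maximizing points $s$. For $x\in X$,*

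$$f(x)=F(x),\qquad R(x)=\{Y(x)\},\qquad\phi'(x,Y(x);g,q)=-2|g|\quad\forall\,g,q.\tag{8}$$

*Proof.* The two maxima in (7) are convex, and so is $|y|^2-\delta(y)^2$. Thus $\phi$ is d.c.

If $s$ attains the first maximum, using the same $s$ in the second gives

$$\phi(x,y)\le F(s)-2|x-s|-\delta(y)^2.\tag{9}$$

At $y=Y(t)$ we have $\ell_s(y)=a(t)-D(s,t)$. By (6), both maxima are then attained at $s=t$, so

$$\phi(x,Y(t))=F(t)-2|x-t| .$$

These two relations prove the assertions about $f$ and $R$.

Let $x\in X$, and consider the point $(x+\varepsilon g,\,Y(x)+\varepsilon q)$. By (6), the two brackets in (7) are at most

$$a(x)+F(x)+\varepsilon\langle P(s),q\rangle-2|x-s|$$

and

$$a(x)+2\varepsilon|g|+\varepsilon\langle P(s),q\rangle-|x-s|,$$

respectively, with equality at $s=x$. Maximizing points therefore satisfy $|s-x|=O(\varepsilon)$. Since $P$ is continuous, the two maxima have directional derivatives $\langle P(x),q\rangle$ and $\langle P(x),q\rangle+2|g|$. The last term of (7) is $O(\varepsilon^2)$. This proves (8). ∎

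The main task is to satisfy (6) on a whole cube, with the least number of variables and the largest exponent that Lemma 3 permits. We distribute a lacunary series cyclically among the coordinates, as in [8]. An oscillating term cannot distinguish two points placed symmetrically about one of its folds. We arrange that the next term in the same variable changes sign there. This use of a sign was suggested by Peano's curve and by Stong's digit construction, as presented in [15].

**Lemma 6.** *Let $k\ge1$ be an integer and let $1/2\le\alpha<1-k/m$. On $X=[0,1]^k$ there is a continuous triple satisfying (6) such that $Y$ is $\alpha$-Hölder and*

$$|Y(s)-Y(t)|\,|P(s)-P(t)|\le C\,D(s,t).\tag{10}$$

*Proof.* For an even integer $N$, put

$$M=N^k,\qquad\lambda=N^{-\alpha},\qquad\mu=2N^{\alpha-1},\qquad\tau=\lambda\mu=2/N .$$

Since $m(1-\alpha)>k$, we can fix $N$ so large that

$$2/N\le\lambda\le\mu\le1/2,\qquad M\mu^m\le2^{-k-10}.\tag{11}$$

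*Step 1: the profile.* Put $\omega(0)=\omega(M)=0$. For integers $0<i<M$, put $\omega(i)=1$ if $i$ is odd and $\omega(i)=2$ if $i$ is even. Interpolate linearly, and extend to $\mathbb R$ by $\omega(b+M)=-\omega(b)$.

Then $\omega$ has slope $\pm1$ between consecutive integers and changes sign exactly at the multiples of $M$. Moreover,

$$\min\{1,\operatorname{dist}(b,M\mathbb Z)\}\le|\omega(b)|\le2 .$$

We claim that if $1/M\le r=|b-b'|\le1$, then

$$|\omega(b)-\omega(b')|\ge r/2\qquad\text{or}\qquad|\omega(Mb)-\omega(Mb')|\ge1/2 .\tag{12}$$

Suppose that the first inequality is false. Then an integer lies strictly between $b$ and $b'$, and its distances $r_1,r_2$ from them satisfy $|r_1-r_2|<r/2$. Hence $r_1,r_2\in(r/4,3r/4)$, and both points are at distance at least $1/(4M)$ from $\mathbb Z$. The numbers $\omega(Mb)$ and $\omega(Mb')$ thus have opposite signs and moduli at least $1/4$. This proves (12).

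*Step 2: the triple.* We work on $[0,1/M]^k$. Read the indices of the coordinates $s_l$ modulo $k$, and those of the standard basis vectors $e_l\in\mathbb R^m$ modulo $m$. For $l\ge1$, put $\omega_l(s)=\omega(N^ls_l)$. Define

$$Y=\sum_{l\ge1}\lambda^l\omega_le_l,\qquad P=\sum_{l\ge1}\mu^l\omega_le_l,$$

$$a=\sum_{l\ge1}\tau^l\Big(\tfrac12\omega_l^2+\sum_{i\ge1}\lambda^{im}\omega_l\,\omega_{l+im}\Big).$$

All the series converge absolutely and uniformly.

Fix $s\ne t$ and write $\Delta_l=\omega_l(t)-\omega_l(s)$. In $D(s,t)$, the terms involving only the index $l$ add up to $\frac12\tau^l\Delta_l^2$. The terms involving a pair $l$, $l'=l+im$ add up to

$$\mu^l\lambda^{l'}\big[\omega_l(t)\omega_{l'}(t)-\omega_l(s)\omega_{l'}(s)-\omega_l(s)\Delta_{l'}\big]-\mu^{l'}\lambda^l\omega_{l'}(s)\Delta_l$$

$$=\tau^l\Delta_l\big[\lambda^{im}\omega_{l'}(t)-\mu^{im}\omega_{l'}(s)\big].$$

The sum over $i\ge1$ of the last bracket has modulus at most $8\mu^m$. Consequently,

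$$D(s,t)\ge\frac12\sum_l\tau^l\Delta_l^2-8\mu^m\sum_l\tau^l|\Delta_l| .\tag{13}$$

*Step 3: the estimates.* Let $h=\max_i|s_i-t_i|$, attained at $i_0\in\{1,\dots,k\}$. Let $j$ be the largest integer with $j\equiv i_0\pmod k$ and $N^jh\le1$. Since $h\le1/M$, we have $j\ge1$. Also

$$1/M<N^jh\le1 .$$

By (12), either $|\Delta_j|\ge N^jh/2$ or $|\Delta_{j+k}|\ge1/2$. In the first case the term $\frac12\tau^j\Delta_j^2$ is at least $2^jN^jh^2/8$. In the second, $\frac12\tau^{j+k}\Delta_{j+k}^2$ is at least $2^{j+k}N^{-j}/(8M)$. In either case,

$$\frac12\sum_l\tau^l\Delta_l^2\ge\frac{2^jh}{8M}.$$

On the other hand, $|\Delta_l|\le\min\{N^lh,4\}$. Hence

$$\sum_l\tau^l|\Delta_l|\le h\sum_{l\le j+k}2^l+4\sum_{l>j+k}\tau^l\le2^{j+k+1}h+4\tau^{j+k}\le6\cdot2^{j+k}h .$$

Substituting in (13) and using (11), we obtain

$$D(s,t)\ge2^jh\Big(\frac1{8M}-48\cdot2^k\mu^m\Big)\ge\frac{2^jh}{16M}\ge\frac{\tau^j}{16M^2}.\tag{14}$$

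Finally, splitting the series for $Y$ and $P$ at $l=j$ and using (11) gives

$$|Y(s)-Y(t)|\le6\lambda^j\le6(Mh)^\alpha,\qquad|P(s)-P(t)|\le6\mu^j .$$

Thus $Y$ is $\alpha$-Hölder, and (14) gives (10). It also gives $D(s,t)\ge h/(16M)$. Rescaling the cube, and multiplying $a$ and $P$ by a constant, yields (6). ∎

**Theorem 2.** *Let $0\le\alpha<1$, and let $k$ be an integer with $1\le k\le n$ and $k<d$. Let $\pi$ be the projection of $\mathbb R^n$ onto the first $k$ coordinates. There exist a closed ball $G\subset\mathbb R^m$, an $\alpha$-Hölder map $Y:[0,1]^k\to\operatorname{int}G$ and a number $c>0$ with the following property.*

*For every 1-Lipschitzian $F:[0,1]^k\to\mathbb R$ there is a d.c. function $\phi$ such that, for all $x\in[0,1]^n$,*

$$f(x)=F(\pi x),\qquad R(x)=\{Y(\pi x)\},$$

$$\phi(x,y)\le f(x)-c\,|y-Y(\pi x)|^2\qquad\forall\,y\in G,$$

$$\phi'(x,Y(\pi x);g,q)=-2|\pi g|\qquad\forall\,g,q .$$

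*In particular, H($\alpha$) holds on $(0,1)^n$, and (1) fails at every point of this cube in every direction with $\pi g\ne0$.*

*Proof.* We may assume $k=n$, since $\phi$ can be taken independent of the remaining parameters. We may also assume $\alpha\ge1/2$, since raising a smaller exponent to $1/2$ does not change $d$. Apply Lemma 5 to the triple of Lemma 6.

By (8), $A(x,g)=-2|g|$. The difference quotients of $F$ are at least $-|g|$, so (1) fails for $g\ne0$.

It remains to prove quadratic growth. Given $y$, let $s$ attain the first maximum in (7), and choose $t$ with $|y-Y(t)|=\delta(y)$. The inequality $\ell_s(y)+F(s)\ge\ell_t(y)+F(t)$ gives

$$D(s,t)\le|s-t|+\delta(y)\,|P(s)-P(t)| .$$

By (6), $\frac23D(s,t)\le\delta(y)|P(s)-P(t)|$. Multiplying by $|Y(s)-Y(t)|$ and using (10), we find $|Y(s)-Y(t)|\le C\delta(y)$. Since $2\alpha\ge1$, it follows that

$$|y-Y(x)|^2\le C\big(\delta(y)^2+|x-s|\big)\le C\big(f(x)-\phi(x,y)\big),$$

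where the last step uses (9). The constants do not depend on $F$. ∎

*Remark 2.* In Theorem 2, the maximizers, the cones $\Gamma$ and the directional derivatives of $\phi$ at all optimal points are the same for every $F$. No other formula built from these data can therefore replace (1). The data do not even distinguish $F$ from $-F$.

Theorems 1 and 2 together give the thresholds.

**Corollary.** *Fix $n$, $m$ and $0\le\alpha<1$. Consider d.c. functions $\phi$ and convex compact sets $G$ for which H($\alpha$) holds on $(0,1)^n$.*

*(a) Formula (1) holds almost everywhere in the cube, in all directions, for every such problem if and only if $m\le2$ or $\alpha\ge1-1/m$.*

*(b) It fails at every point of the cube, in every nonzero direction, for some such problem if and only if $m\ge2n+1$ and $\alpha<1-n/m$.*

The dimension bound of Theorem 1 is also attained, and even the existence of the derivative can be lost on a set of that size.

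**Theorem 3.** *Let $0\le\alpha<1$ and $d\le1$. There are a d.c. function $\phi$ and a closed ball $G$ for which H($\alpha$) holds on $\mathbb R^n$ and the set of points at which $f$ is not directionally differentiable has Hausdorff dimension $n-1+d$.*

*Proof.* Again we may assume $\alpha\ge1/2$. Put $\beta=1-\alpha$, so that $\beta\le\alpha$ and $d=m\beta\le1$. For $j\ge1$ define

$$\tau_j=\big(2^{(m+3)j}j!\big)^{-1/\beta},\qquad\lambda_j=\tau_j^\alpha/j,\qquad\mu_j=j^{m+1}\tau_j^\beta .$$

For $j\ge2$ these numbers satisfy

$$j^m\tau_j\le\tau_{j-1}/4,\qquad j\lambda_j\le\lambda_{j-1}/4,\qquad j\mu_j\le\mu_{j-1}/4 .\tag{15}$$

Fix bijections $\iota_j:\{0,\dots,j-1\}^m\to\{0,\dots,j^m-1\}$. To each sequence of digits $\nu_j\in\{0,\dots,j-1\}^m$ assign

$$s=\sum_j\tau_j\,\iota_j(\nu_j),\qquad Y(s)=\sum_j\lambda_j\nu_j,\qquad P(s)=\sum_j\mu_j\nu_j .$$

By (15), the tails after the $j$-th term lie, coordinatewise, in $[0,\tau_j/3]$, $[0,\lambda_j/3]$ and $[0,\mu_j/3]$. The points $s$ therefore determine their digits and form a perfect compact set $X\subset\mathbb R$, on which $Y$ and $P$ are continuous.

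If the digits of $s$ and $t$ first differ at $j$, then

$$\tfrac23\tau_j\le|s-t|\le j^m\tau_j,\qquad|Y(s)-Y(t)|\le\sqrt m\,\tau_j^\alpha .$$

Thus $Y$ is $\alpha$-Hölder.

The scalar map $\sum c_j\lambda_j\mapsto\sum c_j\mu_j$, where $c_j\in\{0,\dots,j-1\}$, is continuous and increasing. Extend it affinely across the gaps to a function $\theta$, and put

$$a(s)=\sum_{i=1}^m\int_0^{Y_i(s)}\theta(r)\,dr .$$

Then

$$D(s,t)=\sum_{i=1}^m\int_{Y_i(s)}^{Y_i(t)}\big[\theta(r)-\theta(Y_i(s))\big]\,dr,$$

and every summand is nonnegative. In a coordinate where the $j$-th digits differ, the range of integration contains a gap of length at least $\frac23\lambda_j$. Across this gap $\theta$ changes affinely by at least $\frac23\mu_j$. Hence

$$D(s,t)\ge\tfrac29\lambda_j\mu_j=\tfrac29j^m\tau_j\ge\tfrac29|s-t| .$$

After rescaling $a$ and $P$, apply Lemma 5 with $F=0$. We obtain $f(x)=-2\operatorname{dist}(x,X)$, and $R(x)$ is the image under $Y$ of the points of $X$ nearest to $x$.

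Condition H($\alpha$) holds at $x\in X$, because the points of $X$ nearest to $x'$ lie within $2|x'-x|$ of $x$. It holds at $x\notin X$, because near such a point all maximizers belong to a fixed set of at most two points.

Let $x\in X$, and let $g=\pm1$ be a direction in which $X$ accumulates at $x$. The difference quotient of $f$ vanishes along points of $X$. For infinitely many $j$, however, a gap of length at least $\frac23\tau_j$ begins within $\tau_j/3$ of $x$ on that side. At depth $\tau_j/3$ in this gap the quotient is at most $-1$. So $f'(x;g)$ does not exist.

Give equal mass to all digit strings of the same length. A set of diameter $r\in[\frac23\tau_{j+1},\frac23\tau_j)$ meets the points of at most one string of length $j$. Its mass is therefore at most $(j!)^{-m}=r^{d+o(1)}$. By the mass distribution principle, $\dim X\ge d$.

For $n>1$, let $\phi$ depend only on the first parameter. Condition H($\alpha$) is preserved, and the exceptional set contains $X\times\mathbb R^{n-1}$, of dimension at least $n-1+d$. Theorem 1(b) gives the opposite inequality. ∎

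## 5. QUASIDIFFERENTIABLE CASE

Every d.c. function is quasidifferentiable, so Theorems 2 and 3 apply to the class studied in [1]. Theorem 1 does not extend to that class. The following application of the classical construction [6, 7] shows this.

*Example.* Let $n=1$, $m=2$ and $1/2<\alpha<1$. Take a von Koch arc $Y:[0,1]\to\mathbb R^2$ for which $|Y(s)-Y(t)|$ is comparable to $|s-t|^\alpha$. Whitney's extension theorem gives $h\in C^1(\mathbb R^2)$ with $h(Y(t))=t$ and $\nabla h(Y(t))=0$. Let $G$ be a closed disc containing the arc in its interior, and put

$$\phi(x,y)=x-2|x-h(y)|-\operatorname{dist}^2\big(y,Y([0,1])\big).$$

This function is locally Lipschitzian and quasidifferentiable. For $0<x<1$,

$$f(x)=x,\qquad R(x)=\{Y(x)\},\qquad A(x,g)=g-2|g| .$$

Thus, for general Lipschitzian quasidifferentiable functions with two maximization variables, no Condition H($\alpha$) with $\alpha<1$ guarantees (1) in a nonzero direction at even one point.
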